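\documentclass[12pt,fleqn,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\caln}{\mathcal N}
\newcommand{\calo}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Transpose-free lower bounds without hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that estimating the Frobenius norm of a large
matrix $A$ to relative error $\eps$ takes $\Omega(\eps^{-2})$ products
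$x\mapsto Ax$ when products with $A^\top$ are unavailable. Halikias,
Hochstenbach, and Townsend proved this by a reduction to hypothesis testing,
using $\chi^2$ concentration, the Kullback--Leibler divergence, and Pinsker's
inequality. We replace all of these steps by a bound on the height of one
density. For a matrix with $n$ columns, any $\eps\le\frac12$, and any success
probability $\rho>0$, we find that at least
$\min\{(n-1)/2,\ \rho^2/(25\eps^2)\}$ adaptive queries are needed. Their other
theorem, that low-rank approximation takes $n$ queries, follows along the way.
\end{abstract}

\section{Introduction}\label{sec:intro}
A matrix that comes from a simulation or an experiment can often be applied to
a vector even though its transpose cannot. An algorithm for this setting is
called \emph{transpose-free} (TF): it learns about $A\in\R^{m\times n}$ solely
from products $Ax_1,\dots,Ax_q$, where each $x_i$ may depend on the earlier
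responses and on a random seed. How much does the missing transpose cost?

Halikias, Hochstenbach, and Townsend~\cite{HHT26} give two theorems on this
question, both for algorithms that succeed with probability $\frac23$ on every
input. Near-optimal low-rank approximation takes $n$
queries~\cite[Thm.~5.1]{HHT26}. Estimating $\|A\|_F$ to relative error $\eps$
takes $\Omega(\eps^{-2})$ queries, provided that $\eps$ is below an absolute
constant and $m=n\gtrsim\eps^{-2}$~\cite[Thm.~7.1]{HHT26}. The second theorem
is the harder one, and it is our main subject. It shows that the
Girard--Hutchinson estimator has optimal order among TF methods, whereas
$\calo(\eps^{-1})$ queries suffice once $A^\top$ is
available~\cite{CHMP26,MMMW21}.

The idea of our proof is as follows. After $q$ linear measurements of a
Gaussian vector $g$ with about $2q$ entries, $\|g\|^2$ is still spread over a
range of width about $\sqrt q$. A correct estimate must locate it to within
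about $\eps q$, which happens with probability $\calo(\eps\sqrt q)$. The one
complication is that the tolerance grows with $\|g\|^2$, which is random. We
cancel this dependence by awarding the algorithm the payoff $1/\|g\|^2$ for a
correct answer. No tail bound is then needed.

Section~\ref{sec:review} discusses earlier techniques.
Section~\ref{sec:model} handles adaptive queries by a short induction, and
Section~\ref{sec:low-rank} reads off the bound for low-rank approximation.
Section~\ref{sec:schatten} proves the bound for norm estimation, and
Section~\ref{sec:conclusions} records what the argument leaves open.

\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and
$\|\cdot\|_{S_p}$ for the Frobenius and Schatten-$p$ norms, $A_k$ for a best
rank-$k$ approximation of $A$, and $e_1$ for the first coordinate vector. If
$g\sim\caln(0,I_d)$, then $\|g\|^2$ has the $\chi^2_d$ law. By polar
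coordinates, its density is proportional to $t^{d/2-1}e^{-t/2}$ for $t>0$, and
it vanishes for $t<0$.

\subsection{Main contributions}
Table~\ref{tab:comparison} compares our proof with the original one.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Frobenius norm bound needs no information theory.} The
complete proof consists of Proposition~\ref{prop:hidden} and
Theorem~\ref{thm:frobenius}. It uses the rotational invariance of a Gaussian
vector and one-variable calculus.
\item \textbf{The conclusion is stronger.} Theorem~\ref{thm:frobenius} has
explicit constants and holds in every dimension. It also covers success
probabilities $\rho\le\frac12$, which a coin flip already attains in a test
between two hypotheses.
\item \textbf{One inequality gives both theorems.}
Theorems~\ref{thm:low-rank} and~\ref{thm:frobenius} apply
Proposition~\ref{prop:hidden} to two different payoffs.
\end{enumerate}

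\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{L{3.4cm}L{6.2cm}L{5.2cm}}
\hline
Ingredient & Proof of \cite[Thm.~7.1]{HHT26} & Proof of Theorem~\ref{thm:frobenius}\\
\hline
Hard inputs & Two Gaussian distributions & One Gaussian distribution\\
Adaptivity & Rotational invariance & Rotational invariance\\
Size of $\|A\|_F$ & $\chi^2$ concentration inequality & An integration by parts\\
Bound on success & Reduction to a test, Kullback--Leibler divergence of the
transcripts, Pinsker's inequality & Maximum of one density\\
\hline
\end{tabular}
\caption{The ingredients of the two proofs of the $\Omega(\eps^{-2})$ bound.}
\label{tab:comparison}
\end{table}

\section{A brief review of lower-bound techniques}\label{sec:review}
Two lines of work are close to ours. We describe them to give credit; none of
their results is used in the proofs below.

\subsection{Reductions to testing}
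The proof in~\cite{HHT26} considers matrices with one nonzero Gaussian row at
two nearby scales, and shows that few queries cannot tell the scales apart. We
take the single Gaussian row from that paper. Earlier, Wimmer, Wu, and
Zhang~\cite{WWZ14} showed that estimating a trace from quadratic forms
$x^\top\!Ax$, with failure probability $\delta$, takes
$\Omega(\eps^{-2}\log(1/\delta))$ queries. Their argument also compares two
distributions. It passes through a stronger oracle that returns inner products
with hidden vectors, much like the oracle in Section~\ref{sec:model}.

\subsection{Hidden random matrices}
A second approach shows that part of a random input remains independent of
everything the algorithm has seen~\cite{BHSW20,SER18}; it is called the hidden
random matrix method in~\cite{DEM26}. Amsel et al.~\cite{ACKHMM24} combine it
with anti-concentration, obtained from the Berry--Esseen theorem, to study
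sparse approximation. Meyer~\cite{Mey24} uses a hidden Wishart block for an
$\Omega(\eps^{-1})$ bound on trace estimation.
Proposition~\ref{prop:hidden} is the simplest instance of this known
principle. Our addition is the weighted payoff, which turns it into the TF
bound in one estimate. The weight produces the scale-invariant measure $dt/t$,
a classical tool in the estimation of scale parameters.

\section{Query model and the hard distribution}\label{sec:model}
A \emph{$q$-query algorithm} makes at most $q$ queries on each run. Its queries
and its output are measurable functions of the previous responses and of a seed
that is independent of the input. For a dimension $d\le n$ to be chosen, we run
it on
\begin{equation}\label{eq:hard}
A=e_1\,[\,g^\top\ \ 0\,]\in\R^{m\times n},\qquad g\sim\caln(0,I_d).
\end{equation}
Almost surely $A$ has rank one. Moreover $\|A\|_F=\|g\|$, and a product with
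$A$ reveals a single inner product with $g$.

In the next proposition, $\varphi(a,t)$ is the payoff for answering $a$ when
$\|g\|^2=t$. The proposition says that no algorithm beats the best blind guess
about a shifted $\chi^2_{d-q}$ variable.

\begin{proposition}\label{prop:hidden}
Let $0\le q<d$, $g\sim\caln(0,I_d)$, and $R\sim\chi^2_{d-q}$. Let $\wh a\in\R$
be the output of a $q$-query algorithm with oracle $x\mapsto g^\top x$. Then,
for every measurable $\varphi\ge0$,
\[
\E\,\varphi(\wh a,\|g\|^2)\ \le\ \sup_{a\in\R,\ s\ge0}\E\,\varphi(a,s+R).
\]
\end{proposition}
\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic.
We use induction on $q$. If $q=0$, then $\wh a$ is constant, and we take
$a=\wh a$ and $s=0$.

If $q\ge1$, we may assume that the first query is a fixed unit vector $x$
(replace a zero or absent query by any unit vector, and ignore the response).
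Write $g=wx+h$ with $w=g^\top x$. Then $h$ is a standard Gaussian vector in
$x^\perp\cong\R^{d-1}$, independent of $w$, and $\|g\|^2=w^2+\|h\|^2$. Fix $w$.
Each later response $g^\top v=w\,x^\top v+h^\top v$ is a known number plus an
inner product with $h$, so the rest of the run is a $(q-1)$-query algorithm for
$h$. The induction hypothesis for the payoff $(a,t)\mapsto\varphi(a,w^2+t)$
gives
\[
\E\bigl[\varphi(\wh a,\|g\|^2)\mid w\bigr]
\le\sup_{a\in\R,\ s\ge0}\E_R\,\varphi(a,w^2+s+R)
\le\sup_{a\in\R,\ s\ge0}\E\,\varphi(a,s+R).
\]
Now average over $w$.
\end{proof}

\section{Low-rank approximation}\label{sec:low-rank}
The first payoff rewards exact answers only. This recovers
\cite[Thm.~5.1]{HHT26}, whose original proof is already short. As in that
proof, we use the fact that a near-optimal approximation of a rank-one matrix
has no error.

\begin{theorem}\label{thm:low-rank}
Let $k\ge1$ and $\gamma\ge1$. Suppose that, for every $A\in\R^{m\times n}$, a
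$q$-query TF algorithm has positive probability of returning a matrix $\wt A$
with $\|A-\wt A\|_F\le\gamma\,\|A-A_k\|_F$. Then $q\ge n$.
\end{theorem}
\begin{proof}
Suppose that $q<n$, and take $d=n$ in~\eqref{eq:hard}. Since $A_k=A$, success
forces $\wh a:=\|\wt A\|_F^2$ to equal $\|g\|^2$. By
Proposition~\ref{prop:hidden}, with $\varphi$ the indicator of $a=t$, this has
probability at most $\sup_{a,s}\Prob(s+R=a)=0$, a contradiction.
\end{proof}

\section{Frobenius and Schatten-$p$ norm estimation}\label{sec:schatten}
We now come to the main result. An answer $a>0$ is accurate precisely when
$t=\|A\|_F^2$ lies between $a^2/(1+\eps)^2$ and $a^2/(1-\eps)^2$. The length of
this interval depends on $a$, but its measure under $dt/t$ does not. This is
why we pay $1/t$ for a correct answer.

\begin{theorem}\label{thm:frobenius}
Let $0<\eps\le\frac12$ and $0<\rho\le1$. Suppose that, for every rank-one
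$A\in\R^{m\times n}$, the output $\wh a$ of a $q$-query TF algorithm satisfies
\[
\bigl|\,\wh a-\|A\|_F\bigr|\le\eps\,\|A\|_F
\]
with probability at least $\rho$. Then
\[
q\ \ge\ \min\Bigl\{\frac{n-1}{2},\ \frac{\rho^2}{25\,\eps^2}\Bigr\}.
\]
\end{theorem}
\begin{proof}
We have $q\ge1$, since an output that ignores $A$ cannot lie in each of the
disjoint intervals $[(1-\eps)4^j,(1+\eps)4^j]$, $j\ge1$, with probability at
least $\rho$. If $n\le2q+1$, we are done. Otherwise, take $d=2q+2$
in~\eqref{eq:hard}. The density of $T=\|g\|^2$ is proportional to
$t^qe^{-t/2}$, so an integration by parts gives $\E[1/T]=1/(2q)$.

The density $f$ of $R\sim\chi^2_{q+2}$ is proportional to $r^{q/2}e^{-r/2}$ and
is largest at $r=q$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$,
\begin{equation}\label{eq:height}
\frac1{f(q)}\ \ge\ \int_0^\infty\frac{f(q+u)}{f(q)}\,du
=\int_0^\infty\Bigl(1+\frac uq\Bigr)^{q/2}e^{-u/2}\,du
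\ \ge\ \int_0^\infty e^{-u^2/(4q)}\,du=\sqrt{\pi q}.
\end{equation}

Let $\varphi(a,t)=1/t$ if $t>0$ and $|a-\sqrt t\,|\le\eps\sqrt t$, and let
$\varphi(a,t)=0$ otherwise. In particular, $\varphi(a,t)=0$ for $a\le0$. For
each fixed $g\ne0$, the expected payoff is at least $\rho/T$ by assumption.
Hence Proposition~\ref{prop:hidden} and~\eqref{eq:height} give
\begin{equation}\label{eq:main}
\frac{\rho}{2q}\ \le\ \E\,\varphi(\wh a,T)
\ \le\ \sup_{a>0,\ s\ge0}\int_{a^2/(1+\eps)^2}^{a^2/(1-\eps)^2}f(t-s)\,\frac{dt}{t}
\ \le\ \frac{2}{\sqrt{\pi q}}\,\log\frac{1+\eps}{1-\eps}.
\end{equation}
By convexity on $[0,\frac12]$, the logarithm is at most $2\eps\log3$. As
$8\log3<5\sqrt\pi$, we obtain $\rho\le5\eps\sqrt q$.
\end{proof}

For $\rho=\frac23$ and $m=n\ge\eps^{-2}$, the theorem gives
$q\ge\eps^{-2}/57$. This is \cite[Thm.~7.1]{HHT26}, with the constant $\eta$ of
that statement equal to $\frac12$. The same computation says more when $n$ is
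small.

\begin{remark}\rm
If $q\le n-3$, we may take $d=n$ instead. Then $\E[1/T]=1/(n-2)$, and
\eqref{eq:height} holds with $n-q-2$ in place of $q$. Thus \eqref{eq:main}
becomes $\rho/(n-2)\le4\eps\log3/\sqrt{\pi(n-q-2)}$, which implies
\[
q\ \ge\ n-2-7\,(\eps n/\rho)^2.
\]
This is trivially true for $q\ge n-2$ as well. For fixed $\rho$ and
$1\ll n\ll\eps^{-2}$, a TF algorithm therefore needs $(1-o(1))\,n$ queries.
\end{remark}

As in \cite[Cor.~7.3]{HHT26}, a bound for rank-one inputs extends to all
Schatten norms.

\begin{corollary}\label{cor:schatten}
For every $p\in[1,\infty]$, Theorem~\ref{thm:frobenius} holds with
$\|A\|_{S_p}$ in place of $\|A\|_F$.
\end{corollary}
\begin{proof}
If $A$ has rank one, then $\|A\|_{S_p}=\|A\|_F$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Both query lower bounds of~\cite{HHT26} come from the $\chi^2_{d-q}$ term that
$q$ queries leave undetermined in $\|A\|_F^2$. This term has no atoms, which
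rules out low-rank approximation with fewer than $n$ queries. For $d=2q+2$, its
density is at most $1/\sqrt{\pi q}$, which limits the success probability of
norm estimation to $5\eps\sqrt q$.

The argument does not produce a factor $\log(1/\delta)$ as the failure
probability $\delta$ tends to zero, in contrast with the bound
of~\cite{WWZ14} for trace estimation. Because it uses rank-one inputs, it also
does not address the question in~\cite{HHT26} of adaptive lower bounds that
grow with $p$. It would be interesting to know whether other payoffs and inputs
give equally short proofs for these problems.

\end{document}
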